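# A Short Optimality Proof for Simultaneous Module and Multivoltage Assignment, with a Corrected Covering Cost

Claude

*Autonomous unpublished manuscript*

Chen, Cong, and Xu formulated voltage assignment and functional unit binding for a fixed schedule as one min-cost flow problem. Their network rewards each covered operation by $X$ and each low-Vdd operation by $T$. Their main theorem states that, for $X \ge 2T$, a min-cost flow maximizes the number of low-Vdd operations and, subject to this, minimizes switching activity, with inter-frame switching ignored. We give a short, self-contained proof of this conclusion for $X \ge (h+1)T$, where $h$ is the number of cycles an operation takes at high Vdd. The proof counts the operations running in each control step. For $h=1$ our condition is the published one. For every $h\ge2$ a correction is unavoidable: the published statement fails on an instance with four operations, and our factor $h+1$ cannot be lowered to $h$. The same proof handles any number of voltage levels, and keeps the strict priority between the objectives when the voltage rewards are integer multiples of $T$.

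Categories and Subject Descriptors: B.5.2 [**Register-Transfer-Level Implementation**]: Design Aids—*Optimization*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*Network problems*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Functional unit binding, interval scheduling, min-cost flow, multiple voltage

## 1. INTRODUCTION

The dynamic power of a circuit is proportional to its switching activity and to the square of its supply voltage. High-level synthesis can act on both factors. An operation with slack can run at a lower voltage, and operations with similar data can share a functional unit (FU). The two decisions interact, because a slowed operation holds its FU longer.

Early works treated the decisions separately. In Raje and Sarrafzadeh [1995], voltages were assigned under a time constraint but no resource constraint. Works in Chang and Pedram [1995, 1996] used network flows to minimize switching activity during binding, at a single Vdd. In Chen et al. [2006a], both decisions were combined in one network, for FUs whose voltage can change at run time. A related model with FU-level voltage islands was studied in Chen et al. [2006b]; it needs equal-flow constraints and is not treated here.

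The only optimality proof we know for the combined network is that of its authors [Chen et al. 2006a, Theorem 1]. It uses three lemmas, Dilworth's theorem, and two exchange arguments, one to cover all operations and one to maximize the number at low Vdd. The first exchange weighs the reward for covering an operation against the loss of one low-Vdd assignment. However, covering a multicycle operation can destroy several such assignments, and the theorem can then fail.

In this article, we replace that argument with one greedy lemma, one cost identity, and one exchange. The idea is to discard the binding during the exchange. Whether a voltage assignment fits on $k$ FUs depends only on how many operations run in each control step. To make room for a missing operation, it is therefore enough to speed up one other operation for each step it occupies. No flow path has to be rerouted, and the count gives the covering cost that is needed.

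The network, its reading as a binding, and the choice of $T$ to dominate all switching costs are due to Chen et al. [2006a], who built on Chang and Pedram [1995]. Our Lemma 1 is the classical left-edge argument [Hashimoto and Stevens 1971]; see Kolen et al. [2007] for a survey of interval scheduling. We prove everything that the optimality argument takes from these sources. Our contributions are the step-by-step exchange, the resulting bound on $X$, and the counterexamples.

Section 2 describes the model, and Section 3 contains the proofs. Section 4, on which the proofs do not depend, shows that the published constants must be changed. Section 5 concludes.

## 2. ARCHITECTURE AND POWER MODEL

We use the model of Chen et al. [2006a]. Each operation of a scheduled data flow graph has a fixed first control step. Its *lifetime* is the interval of steps in which it runs. An FU can execute each operation at either VddH or VddL. At VddH a lifetime has at most $h$ steps. At VddL it begins in the same step and ends later.

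An operation is *extendable* if its VddL lifetime respects the latency bound and ends before its result is needed. Only extendable operations may receive VddL, and those that do are *extended*. Since no first step moves, any set of extendable operations can be extended without violating latency or data dependencies. Only the resource constraint couples these choices. Operations of different types share no FUs, so we consider one type at a time.

When $v$ directly follows $u$ on an FU, a given switching activity $s_{uv}\in[0,1]$ is incurred. As in the original theorem, switching between successive executions of the whole graph (inter-frame switching) is not counted.

## 3. OPTIMAL VOLTAGE ASSIGNMENT WITH FUNCTIONAL UNIT BINDING

### 3.1 Problem Formulation

*Inputs.* A set of $n$ scheduled operations, its extendable members, the values $s_{uv}$, and a number $k$ of FUs with $1\le k\le n$. With all operations at VddH, at most $k$ run in any step. The original theorem takes the least such $k$, but any such $k$ will do.

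*Objective.* Choose voltages and bind all operations to $k$ FUs so that the number of extended operations is largest and, subject to this, the total switching activity is smallest.

### 3.2 Definitions and Problem Reduction

Consider a set of operations with assigned voltages. The *load* of a step is the number of them running in it. A *chain* is a nonempty sequence of them in which each ends before the next begins; it represents the work of one FU. Consecutive members of a chain form a *link*.

A *partial solution* is a set of operations with assigned voltages, partitioned into exactly $k$ chains. It is a *solution* if it covers all $n$ operations.

**LEMMA 1.** *A set of at least $k$ operations with assigned voltages can be partitioned into exactly $k$ chains if and only if no load exceeds $k$.*

PROOF. Each chain contributes at most one to any load, so the condition is necessary. Conversely, take the operations in order of their first steps, and let each of the first $k$ open a chain. When a later operation $v$ is taken, at most $k-1$ others run in its first step. Hence the last member of some chain has already ended, and we append $v$ to that chain. □

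In particular, a solution exists: assign VddH to every operation.

### 3.3 Network Flow Formulation for the Dual-Vdd Case

Fix $L>0$ and $X>0$, and put $T=Ln$. The network $N_G^d$ of Chen et al. [2006a] has a source $s$, a sink $t$, nodes $v$ and $v^d$ for each operation $v$, and a node $v'$ if $v$ is extendable. Its edges are the following, all of capacity 1.

| Edge | Present when | Cost |
|---|---|---|
| $(s,v)$ and $(v^d,t)$ | always | $0$ |
| $(v,v^d)$ | always | $-X$ |
| $(v^d,v')$ | $v$ is extendable | $-T$ |
| $(v',t)$ | $v$ is extendable | $0$ |
| $(u^d,v)$ | $u$ at VddH ends before $v$ begins | $-L(1-s_{uv})$ |
| $(u',v)$ | $u$ is extendable and at VddL ends before $v$ begins | $-L(1-s_{uv})$ |

A *$k$-flow* is an integral flow of value $k$ from $s$ to $t$. The network is acyclic, so a $k$-flow consists of $k$ paths. No two paths share an operation $v$, since both would use $(v,v^d)$. Each path lists a chain, with $v$ extended exactly when $v'$ is visited, and each chain arises from exactly one path. Thus $k$-flows are the same as partial solutions.

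Suppose a partial solution covers $c$ operations, extends $e$ of them, and has total switching activity $S$ on its $c-k$ links. Its *value*, the negative of its cost, is

$$cX+eT+g,\qquad\text{where } g=L(c-k-S)\ \text{ and }\ 0\le g<T. \tag{1}$$

The bounds on $g$ hold because $0\le S\le c-k<n$.

**THEOREM 1.** *Suppose every operation takes at most $h$ steps at VddH, and $X\ge(h+1)T$. Then every min-cost $k$-flow in $N_G^d$ is a solution. It extends the largest possible number of operations, and it has the least total switching activity among solutions that extend this number.*

PROOF. Take a partial solution of maximum value $cX+eT+g$, and suppose it omits an operation $x$. Discard its chains and add $x$ at VddH. Only the at most $h$ steps of $x$ can now have load above $k$, and the excess is at most one.

In an overloaded step, some operation is running only because it is extended, since no load exceeds $k$ when all operations are at VddH. Reset that operation to VddH. This repairs the step and raises no load, so after at most $h$ resets no load exceeds $k$. Lemma 1 now gives a partial solution whose value, by (1), is at least

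$$(c+1)X+(e-h)T\;\ge\;cX+eT+T\;>\;cX+eT+g,$$

a contradiction.

Hence $c=n$, and the flow maximizes $eT+g$ over all solutions. Since $0\le g<T$, it maximizes $e$. Among solutions with that $e$, it maximizes $g=L(n-k-S)$, and so minimizes $S$. □

The last paragraph does not use the bound on $X$. Thus, for any $X$, a min-cost $k$-flow is optimal whenever it covers all operations.

If a larger constant is acceptable, even the exchange can be dropped. For $X\ge nT$, a flow that omits an operation has value less than $(n-1)X+nT\le nX$, whereas every solution has value at least $nX$.

A min-cost $k$-flow in an acyclic unit-capacity network can be found with $k$ successive shortest path computations [Ahuja et al. 1993]. Raising $X$ therefore leaves the algorithm polynomial.

### 3.4 Extension for Multiple Vdds

Now let there be low voltages $\mathrm{VddL}_1>\dots>\mathrm{VddL}_m$ with rewards $T_1,\dots,T_m\ge0$, and let $T_{\max}$ be the largest reward. The network has a copy of $v'$ for each level $j$ at which $v$ is extendable. This copy is entered from $v^d$ at cost $-T_j$, and its outgoing edges are determined by the lifetime of $v$ at level $j$. Let $R$ denote the total reward of the extended operations. We keep $T=Ln$.

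**THEOREM 2.** *Suppose every operation takes at most $h$ steps at VddH, and $X\ge hT_{\max}+T$. Then every min-cost $k$-flow is a solution with the following properties.*

(1) *It maximizes $R-LS$. In particular, it has the least switching activity among solutions whose reward is at least its own.*

(2) *If every $T_j$ is an integer multiple of $T$, it maximizes $R$ and, subject to this, minimizes $S$.*

PROOF. Equation (1) holds with $R$ in place of $eT$. In the exchange above, each reset to VddH loses at most $T_{\max}$. Covering an omitted operation would thus give value at least

$$(c+1)X+R-hT_{\max}\;\ge\;cX+R+T\;>\;cX+R+g.$$

So the flow is a solution and maximizes $R+g=R-LS+L(n-k)$, which proves the first claim. In the second claim, distinct values of $R$ differ by at least $T$, while $0\le g<T$. □

In Chen et al. [2006a], the constants are $T_j=T\,(\mathrm{VddL}_1/\mathrm{VddL}_j)^2$ and $X\ge2T_m$. For $h=1$ they satisfy our bound on $X$, so part (1) applies. Their multiple-Vdd theorem speaks of the largest number of extended operations "guided by voltage scaling," which can mean a weighted count or a plain count. Their rewards guarantee neither (Section 4.2), but part (2) provides both.

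For rational voltages, choose positive integers $w_j$ proportional to $1/\mathrm{VddL}_j^2$, such as 25 and 64 for 0.8v and 0.5v. With $T_j=w_jT$, the flow maximizes the weighted count. With $T_j=(M+w_j)T$ for an integer $M>n\max_j w_j$, it maximizes the plain count first and the weighted count second. In both cases it then minimizes switching activity.

## 4. COUNTEREXAMPLES

### 4.1 Impact of the Covering Cost

An operation can be made nonextendable by letting an operation of another type read its result in the next step. Under a loose latency bound, we may therefore prescribe which operations are extendable.

*Example 1 ($X=2T$ fails for every multicycle FU).* Let operations take $h\ge2$ steps at VddH and $\ell>h$ steps at VddL. Take four operations with VddH lifetimes

$$v_1=[1,h],\quad v_2=[\ell-h+1,\ell],\quad v_3=[\ell,\ell+h-1],\quad v_4=[\ell+1,\ell+h].$$

For the 1.3v/0.8v multiplier of Chen et al. [2006a], these are $[1,3]$, $[3,5]$, $[5,7]$, and $[6,8]$. Only $v_1$ and $v_2$ are extendable. Let $s_{v_1v_4}=0.1$, and let all other activities be $0.6$. The chains $(v_1,v_3)$ and $(v_2,v_4)$ cover everything, and $v_2$ overlaps $v_3$, so the least $k$ is 2.

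Steps $\ell$ and $\ell+1$ already have load 2. Extending $v_1$ overloads the first, and extending $v_2$ overloads the second. Every solution therefore extends nothing. It must also link $v_2$ to $v_4$, since both overlap $v_3$, so its value is $4X+0.8L$.

Now omit $v_3$, extend $v_1$ and $v_2$, and use the chains $(v_1,v_4)$ and $(v_2)$. The value is $3X+2T+0.9L$, which is larger when $X=2T$. Thus every min-cost flow leaves an operation unbound.

Together with Theorem 1, this shows that the published condition $X\ge2T$ is valid for all instances of an FU type exactly when that type takes one cycle at VddH.

*Example 2 ($X=hT$ is not enough for $h\ge2$).* Let operations take $h$ steps at VddH and $h+1$ steps at VddL. Take $v_i=[i,i+h-1]$ for $1\le i\le2h$, with only $v_1,\dots,v_h$ extendable. The least $k$ is $h$. Give activity $0.1$ to the pairs $(v_i,v_{i+h+1})$ with $i<h$, and $0.6$ to all others.

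Steps $h+1,\dots,2h$ have load $h$, so no solution extends an operation. The first $h$ operations overlap one another, as do the last $h$, and $v_i$ can precede $v_j$ only if $j\ge i+h$. The only solution therefore has the chains $(v_i,v_{i+h})$, and its value is $2hX+0.4hL$.

Now omit $v_{h+1}$, extend $v_1,\dots,v_h$, and use the chains $(v_i,v_{i+h+1})$ for $i<h$ together with $(v_h)$. The value is $(2h-1)X+hT+0.9(h-1)L$. This is larger whenever $X\le hT$, because $0.9(h-1)>0.4h$.

### 4.2 Impact of the Voltage Rewards

*Example 3.* The adder of Chen et al. [2006a] takes 1, 2, and 3 steps at 1.3v, 1.0v, and 0.7v. Schedule $v_1$ and $v_2$ in step 1, $v_3$ in step 2, and $v_4$ in step 3. Let $v_3$ read the result of $v_2$, and take $k=2$ and latency bound 3. Then $v_1$ is extendable at both low voltages, $v_3$ only at 1.0v, and the others at neither.

The published constants are $T_1=T=4L$, $T_2=\frac{100}{49}T$, and $X\ge2T_2$. By Theorem 2, a min-cost flow is a solution maximizing $R-LS$. Only two solutions have $R>T$:

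- Solution A runs $v_1$ at 0.7v, with chains $(v_1)$ and $(v_2,v_3,v_4)$. Its reward is $\frac{100}{49}T$.
- Solution B runs $v_1$ and $v_3$ at 1.0v, with chains $(v_1,v_4)$ and $(v_2,v_3)$. Its reward is $2T$.

Both beat all other solutions, since $LS<T$. The value of A minus the value of B is

$$L\left(\tfrac{8}{49}-s_{v_3v_4}+s_{v_1v_4}\right).$$

If these two activities are equal, the flow selects A, which does not maximize the plain count. If they are $0.6$ and $0.1$ respectively, it selects B, which does not maximize the weighted count. The hypothesis in part (2) of Theorem 2 therefore cannot simply be removed.

## 5. CONCLUSIONS AND FUTURE WORK

We proved the optimality of the dual-Vdd flow formulation for $X\ge(h+1)T$ from one observation: a missing operation can be inserted by giving up at most one extension per step that it occupies. This recovers the published theorem for single-cycle operations and corrects it for multicycle operations, where the published constant fails. The same observation handles multiple Vdds under the conditions of Theorem 2. Rescheduling and inter-frame switching lie outside the model, and extending the argument to them is left for future work.
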